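# Learning Lag-Widths and Network Structure From Partially Recorded Multivariate Point Process Data

Claude

*Autonomous unpublished manuscript*

***Abstract*— In window-count models for *multivariate point process* data, each edge of the network acts through a *lag-width*. This paper studies unknown, edge-specific lag-widths when arbitrarily many nodes are unrecorded, and proves an all-or-nothing law. Let $\theta$ be the strength of an edge and $T$ the length of the experiment. If $\theta$ exceeds a constant multiple of $(\log T/T)^{1/3}$, the event times of its two endpoints yield a distribution for the lag-width that merges, in total variation, with the posterior of an *oracle* who records every node and knows every other parameter. The lag-width is thus estimated at the rate $1/(\theta^2T)$, with no loss even in the constant. This holds uniformly in the network size, with feedback, unknown shape-functions and drifting baselines, and without stationarity or mixing. Below a smaller multiple of the same threshold, no method can match the oracle. For $\theta\le T^{-1/3}$ no uniformly consistent estimator exists, although the oracle remains consistent for $\theta\gg T^{-1/2}$. The procedure also recovers the signed graph among the recorded nodes, and we quantify the accuracy lost by binning the data.**

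***Index Terms*— Conditional intensity function, cross-correlogram, hidden nodes, lag-width, network structure, non-regular estimation, oracle efficiency.**

## I. Introduction

Multivariate point process data, such as neuron spike trains, are often analyzed to learn which nodes act on which, and for how long. Gao, Zhang and Zhou [1] address the first question with a continuous-time model in which the *conditional intensity function* (CIF) of a node depends on the event counts of its parents over a window of width $\phi$. They prove consistent network recovery when the number of nodes is fixed, all nodes are recorded, and both $\phi$ and the shape-function are known.

Three issues are left open in [1]. A data-driven choice of $\phi$ is proposed without theory, and node-dependent lag-widths are deferred to future work. The authors caution that fitted connections need not be real ones, and unrecorded neurons are a well-known reason for this [2]. Finally, the advantage of continuous-time over binned methods is supported only by simulation.

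Two lines of research bear on these issues.

(a) *Network learning.* Windows are selected from data in graphical event models [3], [4], but we know of no rate or efficiency theory for them. Jin and Huang [5] study latent nodes in linear Hawkes processes. Mossel and Sridhar [6] recover a sparse, non-stationary linear Hawkes graph in polylogarithmic time, even from a subset of the nodes. They use the jump of the intensity at lag zero, and the idea that a jump certifies a direct edge is taken from their work. Correlograms go back to [7], and Kobayashi et al. [8] fit them by a slow background plus a sharp synaptic term. Shiotani, Hayashi and Koike [9] obtain nearly optimal rates for locating the correlation peak of a stationary pair of point processes.

(b) *Non-regular estimation.* The rate $1/T$ and compound Poisson limits are classical for discontinuous densities [10], Poisson intensities [11] and threshold autoregressions [12]. Korostelev [13] locates a jump in an otherwise smooth signal, and Ritov [14] estimates a change point efficiently when the two distributions are unknown. Our procedure follows their pattern of localizing first and refining afterwards. Their theory does not cover a feedback network of unbounded size, whose recorded part has no tractable likelihood and need not obey a law of large numbers.

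This paper makes three contributions.

(i) We show that the rest of the network enters the local likelihood of a lag-width through a single number, which can be read from the two endpoints of the edge (Section III).

(ii) We construct a two-node procedure that recovers the signed graph and all lag-widths (Theorem 1). Our main result is that it is asymptotically *equivalent to the oracle* (Theorem 2).

(iii) We prove that the edge strength required for this is sharp up to a constant factor (Theorem 4), and that binning destroys the optimal rate (Theorem 5).

For an edge of strength $\theta=T^{-s}$, the results read as follows.

| Range of $s$ | Oracle error | Best error from recorded nodes |
|---|---|---|
| $0\le s<1/3$ | $O_{\mathrm P}(T^{2s-1})$ | same as the oracle, including the constant |
| $1/3\le s<1/2$ | $O_{\mathrm P}(T^{2s-1})$ | no uniformly consistent estimator |

Section II gives the model, and Section III its probabilistic properties. Section IV presents the procedure and its guarantees, Section V the lower bounds, and Section VI a discussion. The Appendix collects the conditions and proofs.

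## II. Partially Recorded Point Process in Our Setup

### A. Statistical Model With Edge-Specific Lag-Widths

Let $\mathcal V=\{1,\dots,V\}$ be the node set, and let $N_i(B)$ count the events of node $i$ in the time set $B$. There are no events before time $0$. The CIF of node $i$, given the history of all nodes, is

$$\lambda_i(t)=\exp\Big\{\beta_{0;i}(t)+\sum_{j\in\mathcal V}\gamma_{j,i}\big(N_j([t-\phi_{j,i},t))\big)\Big\}.\tag{1}$$

The baselines $\beta_{0;i}(\cdot)$, the lag-widths $\phi_{j,i}>0$ and the shape-functions $\gamma_{j,i}$, with $\gamma_{j,i}(0)=0$, are all unknown. Cycles and self-effects are allowed. Only a subset $\mathcal O\subseteq\mathcal V$ of $p$ nodes is recorded, on $[0,T]$, and $V$ is unknown.

Conditions A1–A3 in the Appendix involve known constants $K\ge2$ and $0<a<b$. They require bounded Lipschitz baselines and a bounded total input to each node. Between recorded nodes, they require that lag-widths lie in $[a,b]$ and that no event has more than $K$ times the effect of the first. For distinct $j,i\in\mathcal O$, we call $\theta_{j,i}=|\gamma_{j,i}(1)|$ the *strength*. The pair $(j,i)$ is an edge when $\theta_{j,i}>0$, and it is excitatory or inhibitory according to the sign of $\gamma_{j,i}(1)$.

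*Example 1:* The model of [1] has constant baselines, $\phi_{j,i}\equiv\phi$, and $\gamma_{j,i}(n)=\beta_{j,i}\,g(n/\phi)$ with $g$ bounded and increasing. If $g(1/\phi)>0$, it satisfies A1–A3 for some $K$. We absorb the scaling by $\phi$ into the shape-function.

### B. The Oracle Benchmark

Fix distinct $j,i\in\mathcal O$, and write

$$\gamma=\gamma_{j,i},\quad \phi=\phi_{j,i},\quad \theta=\theta_{j,i},\quad \Delta_n=\gamma(n)-\gamma(n-1),\quad \sigma=\frac1{\theta^2T}.$$

*Definition 1 (Oracle Posterior):* Let $\mathrm P_v$ be the law of the whole network on $[0,T]$ when $\phi_{j,i}$ is replaced by $v$ and all else is unchanged. Put $\ell(v)=\log(\mathrm{dP}_v/\mathrm{dP}_\phi)$. The *oracle posterior* $\Pi^*$ is the distribution on $[a,b]$ with density proportional to $e^{\ell(v)}$.

Computing $\Pi^*$ requires the events of the hidden nodes and the true values of all other parameters.

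Throughout, asymptotic statements refer to an arbitrary sequence of networks satisfying A1–A3 with the same $(K,a,b)$, as $T\to\infty$. They are therefore uniform over this class, and in particular over $V$. Constants $c,C>0$ depend only on $(K,a,b)$ and may change between occurrences.

## III. Properties of the Ranked Correlogram

Let $D_n(t)$ be the time elapsed at $t$ since the $n$th latest event of $j$ strictly before $t$, with $D_n(t)=\infty$ if there is none. For every $v>0$,

$$\gamma\big(N_j([t-v,t))\big)=\sum_{n\ge1}\Delta_n\,\mathrm I(D_n(t)\le v).\tag{2}$$

*Definition 2 (Ranked Correlogram):* For $n\ge1$ and a bounded set $B$ of lags, let

$$\Gamma_n(B)=\int_0^T\mathrm I(D_n(t)\in B)\,\mathrm dN_i(t).$$

These counts are versions of the cross-interval histograms of [7], and they use only nodes $j$ and $i$. To analyze them, write $\lambda_i(t)=A(t)\exp\{\gamma(N_j([t-\phi,t)))\}$, so that $A(t)$ carries the baseline and all other parents. Let $\mathcal T_n(u)$ be the set of events $s$ of $j$ with $s+u\le T$ and $N_j((s,s+u))=n-1$. The substitution $t=s+u$ gives

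$$\int_0^T\mathrm I(D_n(t)\in B)f(t)\,\mathrm dt=\int_B\sum_{s\in\mathcal T_n(u)}f(s+u)\,\mathrm du\tag{3}$$

for bounded $f$. Define the random functions

$$r_n(u)=\frac1T\sum_{s\in\mathcal T_n(u)}\lambda_i(s+u),\qquad q_n(u)=\frac1T\sum_{s\in\mathcal T_n(u)}A(s+u),$$

and the levels $r_n^-=q_n(\phi)e^{\gamma(n)}$ and $r_n^+=q_n(\phi)e^{\gamma(n-1)}$. By (3),

$$M_n(B)=\Gamma_n(B)-T\int_Br_n(u)\,\mathrm du\tag{4}$$

is the terminal value of a martingale. For a set function $F$, we write $F(\phi,v)$ for $F((\phi,v])$ when $v\ge\phi$, and for $-F((v,\phi])$ when $v<\phi$.

*Lemma 1 (Form of the Oracle Likelihood):* Assume conditions A1–A3. Then

$$\ell(v)=\sum_{n\ge1}\Delta_n\Gamma_n(\phi,v)-T\int_\phi^vS(u)\,\mathrm du,\qquad S(u)=\sum_{n\ge1}\big\{e^{\gamma(n)}-e^{\gamma(n-1)}\big\}q_n(u).\tag{5}$$

*Lemma 2 (The Correlogram Jumps Only at $\phi$):* Assume conditions A1–A3 and $T\ge1$. Let $B$ be a closed subinterval of $\mathcal U=[a/2,2b]$. There is a random variable $\Omega(B)\ge0$ with

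$$\mathrm E\exp\{c\,\Omega(B)\}\le\exp(CT|B|)\tag{6}$$

such that, for all $u,u'\in B$, each of the following sums is at most $\Omega(B)/T$:

(i) $\sum_n|q_n(u)-q_n(u')|$;

(ii) $\sum_n|r_n(u)-r_n(u')|$, if $\gamma\equiv0$ or $\phi\notin B$;

(iii) $\sum_n|r_n(u)-r_n^-|$ for $u\le\phi$, and $\sum_n|r_n(u)-r_n^+|$ for $u>\phi$, if $\phi\in B$.

*Lemma 3 (Accuracy of the Oracle):* Assume conditions A1–A3 and $\theta^2T\to\infty$. There is $Y=O_{\mathrm P}(1)$ such that, with probability tending to one, for all $v\in[a,b]$,

$$\ell(v)\le Y-c|v-\phi|/\sigma,\qquad\text{and}\qquad \ell(v)\ge-Y\ \text{ if }|v-\phi|\le\sigma.\tag{7}$$

Consequently $\Pi^*(|v-\phi|>m_T\sigma)\xrightarrow{\mathrm P}0$ whenever $m_T\to\infty$.

*Remark 1:* By Lemmas 1 and 2, the other nodes affect $\ell$ near $\phi$ essentially only through $S(\phi)=\sum_n(r_n^--r_n^+)$. This is the height of the jump in the correlogram. The levels $r_n^\pm$ are random and need not converge. The procedure estimates their realized values, which is why no ergodicity is required.

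## IV. Estimation From the Two Endpoints of an Edge

### A. The Procedure

Choose $x\ge\log T$ and put $h=(x/T)^{1/3}$.

*Step 1 (Detection).* Let $B_k=(kh,(k+1)h]$ and $H_k=\Gamma_1(B_k)/(Th)$. Among the $k$ for which $B_k$ meets $[a,b]$, let $\hat k$ maximize $|H_{k-1}-H_{k+1}|$. Declare an edge if the maximum exceeds $C_1h$, with $C_1$ from Theorem 1. Its estimated sign is $\hat s=\operatorname{sign}(H_{\hat k-1}-H_{\hat k+1})$.

*Step 2 (Pilot estimate).* Put $\bar H=(H_{\hat k-2}+H_{\hat k+2})/2$ and $\mathcal W=[(\hat k-1)h,(\hat k+2)h]$. Let $\tilde\phi$ maximize

$$F(v)=\hat s\,\{\Gamma_1((0,v])-T\bar Hv\}$$

over the multiples of $1/T$ in $\mathcal W$.

*Step 3 (Two-node likelihood).* Put $\eta=T^{-1/3}$ and $\varepsilon=1/\log\log T$. Define

$$\hat r_n^-=\frac{\Gamma_n((\tilde\phi-2\eta,\tilde\phi-\eta])}{T\eta},\qquad \hat r_n^+=\frac{\Gamma_n((\tilde\phi+\eta,\tilde\phi+2\eta])}{T\eta},$$

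$$\hat\Delta_n=\log\frac{\hat r_n^-+\varepsilon}{\hat r_n^++\varepsilon},\qquad \hat S=\sum_n\hat r_n^+(e^{\hat\Delta_n}-1),\qquad \hat\ell(v)=\sum_n\hat\Delta_n\Gamma_n((0,v])-T\hat Sv.$$

These sums have finitely many non-zero terms. Let $\hat\Pi$ have density proportional to $e^{\hat\ell(v)}$ on $[a,b]\cap[\tilde\phi-\eta,\tilde\phi+\eta]$. If no edge is declared, or this set has length zero, let $\hat\Pi$ be uniform on $[a,b]$.

The procedure uses no other node and does not require $\theta$.

### B. Results for Structure Learning

*Theorem 1 (Detection and Localization):* Assume conditions A1–A3. There are constants $c_0,C_0,C_1$ such that, if $T\ge2$ and $\log T\le x\le c_0T$, the following hold with probability at least $1-e^{-x}$.

(i) If $\theta=0$, no edge is declared.

(ii) If $\theta\ge C_0(x/T)^{1/3}$, an edge of the correct sign is declared, and $|\tilde\phi-\phi|\le Cx/(\theta^2T)$.

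A union bound over ordered pairs gives the next statement.

*Corollary 1 (Network Recovery):* Assume conditions A1–A3 and $x=\log(p^2T)\le c_0T$. Suppose that every edge between recorded nodes has strength at least $C_0(x/T)^{1/3}$. With probability at least $1-1/T$, the signed directed graph on $\mathcal O$ is recovered exactly, and every edge satisfies

$$|\tilde\phi_{j,i}-\phi_{j,i}|\le\frac{C\log(pT)}{\theta_{j,i}^2T}.$$

### C. Equivalence With the Oracle

*Theorem 2 (Two Nodes Match the Oracle):* Assume conditions A1–A3, $\log T\le x\le c_0T$, and $\theta\ge C_0(x/T)^{1/3}$. Then, as $T\to\infty$,

$$\mathrm E\,\|\hat\Pi-\Pi^*\|_{\mathrm{TV}}\to0.\tag{8}$$

Moreover, $(\hat\Delta_n-\Delta_n)/\theta\xrightarrow{\mathrm P}0$ for each $n\ge1$.

By Lemma 3, the median of $\hat\Pi$ has error $O_{\mathrm P}(1/(\theta^2T))$. The second assertion shows that the true shape-function is also recovered, despite hidden common inputs. Since the convergence in (8) is in total variation, it transfers to every bounded loss.

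*Corollary 2 (Efficiency):* Assume the conditions of Theorem 2. Let $L(d,v)\in[0,1]$ be a loss, possibly depending on $T$. Let the estimator $\hat\phi$ minimize $\int L(d,v)\hat\Pi(\mathrm dv)$ to within $1/T$. Let $B\subseteq[a,b]$ be any interval with $|B|/\sigma\to\infty$. Then

$$\frac1{|B|}\int_B\mathrm E_vL(\hat\phi,v)\,\mathrm dv\le\inf_{\phi^\circ}\frac1{|B|}\int_B\mathrm E_vL(\phi^\circ,v)\,\mathrm dv+o(1),$$

where $\phi^\circ$ ranges over all estimators that use the events of all $V$ nodes and the true values of all other parameters.

In a fixed network, as in [1], the limit can be identified.

*Theorem 3 (Limit Distribution):* Consider a fixed network satisfying A1–A3, with constant baselines, $\theta>0$ and $\phi\in(a,b)$. Take $x=\log T$. Then $r_n^\pm$ converge in probability to constants $\bar r_n^\pm>0$. Let $\mathcal N_n$ be independent Poisson processes on $\mathbb R$, with rate $\bar r_n^-$ on $(-\infty,0]$ and $\bar r_n^+$ on $(0,\infty)$. Put

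$$\ell_\infty(u)=\sum_n\Delta_n\mathcal N_n(0,u)-u\sum_n(\bar r_n^--\bar r_n^+).$$

Then $T\{\operatorname{median}(\hat\Pi)-\phi\}$ converges in distribution to the median of the random density proportional to $e^{\ell_\infty}$.

## V. Lower Bounds

### A. Edges Below the Threshold

Let $\mathcal C(\theta)$ be the class of networks that satisfy A1–A3, have constant baselines, and have exactly one edge between recorded nodes, of strength $\theta$.

*Theorem 4 (Hidden Nodes Can Mask a Weak Edge):* Let $0<\theta\le e^{-b}/2$ and $T\ge1$. Consider estimators based on all $p$ recorded nodes.

(i) Even when the endpoints of the edge are known, every $\hat\phi$ and every $0<\rho\le(b-a)/6$ satisfy

$$\sup_{\mathcal C(\theta)}\mathrm P(|\hat\phi-\phi|>\rho)\ge1-\frac{C(1+\theta^3T)}{\log\{(b-a)/(3\rho)\}}.$$

(ii) Every estimator of the graph on $\mathcal O$ errs, for some network in $\mathcal C(\theta)$, with probability at least $1-C(1+\theta^3T)/\log p$.

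*Remark 2:* Take $\theta=\kappa(\log T/T)^{1/3}$. For $\kappa\ge C_0$, Theorem 2 applies. For small $\kappa$, part (i) shows that the error exceeds $T^{-C\kappa^3}$ with probability at least $1/2$ in some network, for large $T$. The oracle error is then $o_{\mathrm P}(T^{-1/3})$, so no procedure satisfies (8). If $\theta^3T$ is bounded, the error exceeds a fixed constant with probability at least $1/2$. Part (ii) shows that the strength required in Corollary 1 is optimal up to a constant when $p$ is at least a power of $T$.

### B. Binned Data

*Theorem 5 (Cost of Binning):* Let $j$ be a unit-rate Poisson process, and let $\lambda_i(t)=\exp\{\theta\,\mathrm I(N_j([t-\phi,t))\ge1)\}$ with known $\theta\in(0,1]$. Suppose that $N_j$ is observed exactly, and $N_i$ only through its counts in $T/\delta$ bins of width $\delta\le1$. For every estimator there is $\phi\in[a,b]$ at which, with probability at least $1/4$, the error is at least

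$$c\min\big\{1,\ \max(\sigma,\sqrt{\delta\sigma})\big\}.$$

For a fixed edge, a fixed bin width therefore slows the rate from $1/T$ to $1/\sqrt T$ at best. Retaining the rate $1/T$ requires bins of width $O(1/T)$.

## VI. Discussion

The intensity discontinuities that [1] used as a technical tool also carry statistical information. Above the threshold $(\log T/T)^{1/3}$, recording more nodes, or modeling them correctly, gives no asymptotic gain for a lag-width. Well below it, unrecorded nodes can conceal the lag-width entirely.

The results have several limits. The constants are not optimized, the exact constant in the threshold is not determined, and no numerical study is reported. The networks in Theorem 4 contain many hidden nodes with short windows, and the threshold may be lower if these are excluded. Exact efficiency relies on the log-linear form of (1), under which the jump ratio depends on the parent alone. Other link functions remain to be studied.

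## Appendix: Proofs of Main Results

### A. Notations and Standard Facts

Put $\Lambda=e^{2K}$, so that $\lambda_k(t)$ and $A(t)$ lie in $[1/\Lambda,\Lambda]$. We construct the network by thinning [15]. Each node $k$ has an independent unit-rate Poisson measure on $\mathbb R\times[0,\Lambda]$, and $N_k$ retains the atoms $(t,z)$ with $t>0$ and $z\le\lambda_k(t)$. The time coordinates of all atoms form independent Poisson processes $\Xi_k\supseteq N_k$ of rate $\Lambda$. We use three standard facts.

(F1) If two networks differ only in that $\lambda_i$ is replaced by $\lambda_i'$, their log-likelihood ratio is $\int_0^T\log(\lambda_i'/\lambda_i)\,\mathrm dN_i-\int_0^T(\lambda_i'-\lambda_i)\,\mathrm dt$ [16].

(F2) Let $f$ be predictable with values in $\{0,1\}$. Put $M=\int_0^Tf\,(\mathrm dN_i-\lambda_i\mathrm dt)$ and $\langle M\rangle=\int_0^Tf\lambda_i\,\mathrm dt$. Bernstein's inequality [17] gives, for $w,y>0$,

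$$\mathrm P\{|M|\ge C(\sqrt{wy}+y),\ \langle M\rangle\le w\}\le2e^{-y}.$$

Since the quadratic variation equals $M+\langle M\rangle$, the Burkholder–Davis–Gundy inequality gives $\mathrm EM^4\le C(\mathrm E\langle M\rangle^2+\mathrm E\langle M\rangle)$.

(F3) If $m\ge2$ laws each have Kullback–Leibler (KL) divergence at most $d$ from a common law, every test among them has maximal error at least $1-(d+\log2)/\log m$. If two laws have divergence at most $1/2$, every test between them has maximal error at least $1/4$ [18].

### B. Conditions

Write $\|\gamma\|=\sum_{n\ge1}|\gamma(n)-\gamma(n-1)|$.

A1. Each $\beta_{0;i}(t)$ is a deterministic function or a predictable functional of the history. Along every path, it is bounded by $K$ in absolute value and is $K$-Lipschitz in $t$.

A2. $\sum_{j\in\mathcal V}\|\gamma_{j,i}\|\le K$ for each $i\in\mathcal V$.

A3. For distinct $j,i\in\mathcal O$, we have $\phi_{j,i}\in[a,b]$ and $|\gamma_{j,i}(n)-\gamma_{j,i}(n-1)|\le K\theta_{j,i}$ for all $n\ge1$.

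The constant $K$ may be large, so A2 is not a weak-coupling condition. It does not limit the number of parents. Lag-widths involving hidden nodes are unrestricted.

### C. Proof of Lemma 1

Under $\mathrm P_v$, the CIF of node $i$ is

$$\lambda_i^v(t)=A(t)\Big[1+\sum_n\{e^{\gamma(n)}-e^{\gamma(n-1)}\}\mathrm I(D_n(t)\le v)\Big].$$

Apply (F1), using (2) for its first integral and (3) for its second. □

### D. Proof of Lemma 2

For $k\in\mathcal V$ and $d\ge0$, let $X_{k,d}$ count the $s\in\Xi_j\cap[0,T]$ for which $\Xi_k$ has a point other than $s$ in $s+B-d$. Set

$$\Omega(B)=C\Big\{|B|\,\Xi_j([0,T])+\Xi_j(T-B)+X_{j,0}+X_{j,\phi}+\sum_{k\ne j}\|\gamma_{k,i}\|\,(X_{k,0}+X_{k,\phi_{k,i}})\Big\}.$$

Call an event $s\le T$ of $j$ *exceptional* if it lies in $T-B$ or is counted by $X_{j,0}$ or $X_{j,\phi}$. An event belongs to at most one $\mathcal T_n(u)$ for each $u$. Hence an exceptional event contributes at most $2\Lambda/T$ to any of the sums in (i)–(iii).

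Let $s$ be non-exceptional. Whether $s\in\mathcal T_n(u)$ does not depend on $u\in B$. As $u$ varies in $B$, the count $N_j([s+u-\phi,s+u))$ can change only through $s$ itself, which is counted exactly when $u\le\phi$. The count is thus constant if $\phi\notin B$. If $\phi\in B$ and $s\in\mathcal T_n(\phi)$, it equals $n$ for $u\le\phi$ and $n-1$ for $u>\phi$. Finally, the oscillation of $\log A$ on $s+B$ is at most

$$K|B|+\sum_{k\ne j}\|\gamma_{k,i}\|\,\mathrm I\{\Xi_k\text{ meets }(s+B)\cup(s+B-\phi_{k,i})\}.$$

Summing over $s$ proves (i)–(iii).

For (6), consider $X=X_{k,d}$. Suppose first that $k\ne j$, or that $k=j$ and $B-d\subset(-\infty,0)$. Then $X=\int_0^Tf\,\mathrm d\Xi_j$ for a predictable indicator $f$, where for $k\ne j$ we reveal all of $\Xi_k$ in advance. Also $\int_0^Tf\,\mathrm ds\le|B|P$, where $P=\Xi_k([0,T]+B-d)$ is Poisson with mean at most $CT$. Since $\exp\{X-(e-1)\Lambda\int_0^Tf\,\mathrm ds\}$ has mean one, the Cauchy–Schwarz inequality gives

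$$\mathrm Ee^{X/2}\le\big[\mathrm E\exp\{(e-1)\Lambda|B|P\}\big]^{1/2}\le e^{CT|B|}.$$

For $k=j$ and $B-d\subset(0,\infty)$, reverse time. If $k=j$ and $0\in B-d$, bound $X$ by the sum of the counts for the negative and positive parts of $B-d$.

The same moment bound holds directly for the first two terms of $\Omega(B)$. By A2, $\Omega(B)$ is therefore bounded by a non-negative combination of such variables with total weight at most $C$. Convexity of the exponential gives (6). □

We will use two consequences of (6):

$$\mathrm E\,\Omega(B)\le CT|B|,\qquad \mathrm P\{\Omega(B)>C(T|B|+y)\}\le e^{-y}.\tag{9}$$

### E. Proof of Lemma 3

We first establish Lemmas A.1 and A.2.

*Lemma A.1 (Every Rank Occurs Often):* For each $n\ge1$ there is $c_n>0$, depending only on $(n,K,a,b)$, such that the following holds for $T\ge10b$, with probability at least $1-e^{-c_nT}$. At least $c_nT$ events $s\le T-2b$ of $j$ satisfy

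$$N_j([s-2b,s))=0,\qquad N_j((s,s+a/2))=N_j((s,s+2b])=n-1.$$

In particular, $q_n(\phi)\ge c_n/\Lambda$.

*Proof:* Place $\lfloor T/(5b)\rfloor$ disjoint blocks $[t,t+5b)$ in $[0,T]$. Call a block good if it contains exactly $n$ atoms of node $j$, all with times in $[t+2b,t+2b+a/2)$ and heights at most $1/\Lambda$. These atoms are retained whatever the history, and the first has the stated property. Blocks are good independently, with a fixed positive probability. Hoeffding's inequality completes the proof. □

*Lemma A.2 (Maximal Inequalities):* Let $\theta>0$ and $T\ge1$. There is a summable sequence $(w_n)$, depending only on $(K,a,b)$, such that $\mathrm Er_n^\pm\le w_n$ and

$$\mathrm E\sup_{v\in\mathcal U,\,|v-\phi|\le l}|M_n(\phi,v)|\le w_n\sqrt{Tl}\qquad\text{for }l\ge1/(K^2T).\tag{10}$$

Moreover, the variables

$$Z_n=\sup_{v\in\mathcal U}\frac{\theta\,|M_n(\phi,v)|}{(1+|v-\phi|/\sigma)^{3/4}}$$

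satisfy $\mathrm EZ_n\le Cw_n$.

*Proof:* Let $U_n$ count the $s\in\Xi_j\cap[0,T]$ with $\Xi_j((s,s+2b])\ge n-1$. Then $r_n^\pm$ and $r_n(u)$, for $u\in\mathcal U$, are at most $\Lambda U_n/T$. Put $\pi_n=\mathrm P\{\mathrm{Poisson}(2b\Lambda)\ge n-1\}$. We have

$$\mathrm EU_n=\Lambda T\pi_n,\qquad \mathrm EU_n^2\le(\mathrm EU_n)^{1/2}(\mathrm EU_1^3)^{1/2}\le CT^2\pi_n^{1/2}.$$

Since $\langle M_n(B)\rangle\le\Lambda|B|U_n$, (F2) gives

$$\|M_n(B)\|_{L^4}\le C\pi_n^{1/8}\sqrt{Tl'}\qquad\text{if }B\subseteq\mathcal U,\ |B|\le l',\ l'\ge1/(2K^2T).$$

Bisect $(\phi,\phi+l]$ repeatedly until the cells have length at most $1/T$, and intersect all cells with $\mathcal U$. Level $m$ has $2^m$ cells, so the largest $|M_n|$ among them has mean at most $C2^{m/4}\pi_n^{1/8}\sqrt{Tl2^{-m}}$. These bounds are summable in $m$.

Any interval $(\phi,v]$ is a union of at most one cell per level and a part $B'$ of a finest cell $B$. By (4), $|M_n(B')|\le|M_n(B)|+2\Lambda U_n/T$. The same argument applies to the left of $\phi$. This proves (10) with $w_n=C\pi_n^{1/8}$, which is summable.

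For the last claim, apply (10) with $l=2^m\sigma$, $m\ge0$. This is allowed because $\theta\le K$. As $\theta\sqrt{T\sigma}=1$, we obtain $\mathrm EZ_n\le Cw_n\sum_m2^{m/2-3m/4}$. □

We now prove Lemma 3. Put $z_v=\log(\lambda_i^v/\lambda_i)$, $\psi(z)=e^z-1-z$ and $y=|v-\phi|/\sigma$. By (F1) and (2),

$$\ell(v)=\sum_n\Delta_nM_n(\phi,v)-\mathcal D(v),\qquad \mathcal D(v)=\int_0^T\lambda_i\,\psi(z_v)\,\mathrm dt.$$

By A3, the sum is at most $KZ(1+y)^{3/4}$ in absolute value, where $Z=\sum_nZ_n=O_{\mathrm P}(1)$.

Let $s$ be an event supplied by Lemma A.1 with $n=1$. Then $|z_v(s+u)|=\theta$ for $u$ strictly between $\phi$ and $v$. These time intervals are disjoint for distinct $s$. Hence $\mathcal D(v)\ge c\theta^2T|v-\phi|=cy$ for all $v\in[a,b]$, with probability tending to one. Young's inequality then gives the first bound in (7), with $C(1+Z^4)$ in place of $Y$.

For $y\le1$, we have both $|z_v|\le K$ and $|z_v(t)|\le K\theta\,\Xi_j([t-\phi-\sigma,t-\phi+\sigma])$. Therefore $\mathrm E\sup_{y\le1}\mathcal D(v)\le C\theta^2T(\sigma+\sigma^2)\le C$. This gives the second bound after enlarging $Y$.

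Finally, (7) implies $\Pi^*(|v-\phi|>m_T\sigma)\le Ce^{2Y-cm_T}$ once $\sigma\le(b-a)/2$. □

### F. Proof of Theorem 1

Choose $c_0$ so small that $h\le\min(1,a/8)$ and that the hypotheses force $T$ to be large. Note that $x=Th^3$. With probability at least $1-e^{-x}$, the following hold together.

(a) $\Xi_j([0,T])\le2\Lambda T$ and $q_1(\phi)\ge c$.

(b) $|M_1(B_k)|\le CTh^2$ for all bins $B_k\subset\mathcal U$.

(c) $\Omega(B)\le CTh$ for $B=[\phi-4h,\phi+4h]$ and for every $B=[(k-1)h,(k+2)h]\subset\mathcal U$.

(d) $|M_1(\phi,v)|\le C(\sqrt{xT|v-\phi|}+x)$ for all multiples $v$ of $1/T$ in $\mathcal U$.

Indeed, (a) fails with probability at most $2e^{-cT}$, by a Poisson tail bound and Lemma A.1. On (a), $\langle M_1(B)\rangle\le CT|B|$. Items (b)–(d) comprise at most $CT$ inequalities. By (F2) and (9), with suitable constants, each fails on (a) with probability at most $2e^{-4x}$.

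On this event the argument is deterministic. If $\gamma\equiv0$ or $\phi\notin[(k-1)h,(k+2)h]$, Lemma 2(ii) gives

$$|H_{k-1}-H_{k+1}|\le C_1h\tag{11}$$

for a suitable $C_1$. By A3, $\theta=0$ implies $\gamma\equiv0$, so part (i) follows.

For part (ii), put $J=r_1^--r_1^+=q_1(\phi)(e^{\gamma(1)}-1)$. It has the sign of $\gamma(1)$, and $c\theta\le|J|\le C\theta$. If $\phi\in[(k-1)h,(k+2)h]$, Lemma 2(iii) gives, after enlarging $C_1$,

$$|H_{k-1}-H_{k+1}-t_kJ|\le C_1h\quad\text{for some }t_k\in[0,1],\tag{12}$$

with $t_k=1$ when $\phi\in B_k$. For large $C_0$ we have $|J|>2C_1h$, so the maximal contrast exceeds $C_1h$. Then (11) forces $\phi\in\mathcal W$, and (12) forces $\hat s=\operatorname{sign}(J)$.

The bins $B_{\hat k-2}$ and $B_{\hat k+2}$ lie on opposite sides of $\phi$, within $4h$ of it. Hence $|\bar H-(r_1^-+r_1^+)/2|\le Ch$. For $u\in\mathcal W$, the difference $r_1(u)-\bar H$ is within $Ch$ of $J/2$ when $u\le\phi$, and of $-J/2$ when $u>\phi$. For large $C_0$, (4) therefore yields

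$$-C\theta T|v-\phi|\le F(v)-F(\phi)-\hat sM_1(\phi,v)\le-c\theta T|v-\phi|,\qquad v\in\mathcal W.$$

Let $\phi_0\in\mathcal W$ be a grid point within $1/T$ of $\phi$. From $F(\tilde\phi)\ge F(\phi_0)$ we obtain

$$c\theta T|\tilde\phi-\phi|\le|M_1(\phi,\tilde\phi)|+|M_1(\phi,\phi_0)|+C\theta.\tag{13}$$

By (d), the right side is at most $C(\sqrt{xT|\tilde\phi-\phi|}+x)$. Since $\theta\le K$, this gives $|\tilde\phi-\phi|\le Cx/(\theta^2T)$. □

### G. Proof of Theorem 2

The hypotheses give $\theta/\eta\ge C_0(\log T)^{1/3}$. Hence

$$\frac{\eta}{\varepsilon\theta}\to0,\qquad \frac\sigma\eta=\Big(\frac\eta\theta\Big)^2\to0.\tag{14}$$

All statements below hold with probability tending to one.

*1) The pilot estimate.* Put $\tilde y=|\tilde\phi-\phi|/\sigma$. Multiplying (13) by $\theta$ gives

$$c\tilde y\le Z_1(1+\tilde y)^{3/4}+C(Z_1+1).$$

Thus $\tilde y=O_{\mathrm P}(1)$, and $|\tilde\phi-\phi|\le\eta/2$ by (14).

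*2) The plug-in quantities.* The two intervals defining $\hat r_n^\pm$ lie on the correct sides of $\phi$, inside $B^*=[\phi-3\eta,\phi+3\eta]$. By Lemma 2(iii), (9) and (10),

$$E:=\sum_n\big(|\hat r_n^--r_n^-|+|\hat r_n^+-r_n^+|\big)\le\frac{2\Omega(B^*)}T+\frac4{T\eta}\sum_n\sup_{v\in B^*}|M_n(\phi,v)|=O_{\mathrm P}(\eta),\tag{15}$$

because $(T\eta)^{-1/2}=\eta$.

Let $\Delta_n^\varepsilon=\log\{(r_n^-+\varepsilon)/(r_n^++\varepsilon)\}$. Then $\sup_n|\hat\Delta_n-\Delta_n^\varepsilon|\le E/\varepsilon=o_{\mathrm P}(\theta)$ by (14). Since $r_n^-=r_n^+e^{\Delta_n}$, comparing the integrals of $1/z$ and $1/(z+\varepsilon)$ between $r_n^+$ and $r_n^-$ gives

$$|\Delta_n^\varepsilon|\le|\Delta_n|,\qquad |\Delta_n^\varepsilon-\Delta_n|\le\frac{\varepsilon\,|\Delta_n|}{\min(r_n^-,r_n^+)+\varepsilon}.$$

Both inequalities also hold when $r_n^\pm=0$. By A3 and Lemma A.1,

$$\sup_n|\hat\Delta_n|\le(K+1)\theta,\qquad \delta_n:=|\hat\Delta_n-\Delta_n|/\theta\xrightarrow{\mathrm P}0\ \text{ for each }n.\tag{16}$$

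This proves the second assertion of the theorem. The $\delta_n$ are bounded by $2K+1$, and $\mathrm E(Z_n+r_n^+)\le Cw_n$ is summable. Splitting the sum at a large fixed index therefore gives

$$\sum_n\delta_n(Z_n+r_n^+)=o_{\mathrm P}(1).\tag{17}$$

*3) Comparison of the likelihoods.* For $v\in B^*\cap[a,b]$, put $y=|v-\phi|/\sigma$. By (4) and (5),

$$\hat\ell(v)-\hat\ell(\phi)-\ell(v)=\sum_n(\hat\Delta_n-\Delta_n)M_n(\phi,v)+T\int_\phi^vR(u)\,\mathrm du,$$

where

$$R(u)=\sum_n(\hat\Delta_n-\Delta_n)r_n(u)-\hat S+S(u).$$

The martingale sum is at most $(1+y)\sum_n\delta_nZ_n$ in absolute value.

In $R(u)$ we make three replacements:

- $r_n(u)$ by $r_n^-$ or $r_n^+$, according to the side of $\phi$ on which $u$ lies;
- $S(u)$ by $S(\phi)=\sum_nr_n^+(e^{\Delta_n}-1)$;
- $\hat r_n^+$ by $r_n^+$ in $\hat S$.

By A3 and (16), all coefficients involved are at most $C\theta$. Lemma 2, (9) and (15) then show that each replacement costs $O_{\mathrm P}(\theta\eta)=o_{\mathrm P}(\theta^2)$, uniformly in $u\in B^*$. What remains is

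$$\sum_nr_n^+\Big\{(\hat\Delta_n-\Delta_n)\,e^{\Delta_n\mathrm I(u\le\phi)}-(e^{\hat\Delta_n}-e^{\Delta_n})\Big\}.$$

The first-order terms cancel. By the mean value theorem, each brace is at most $C\theta|\hat\Delta_n-\Delta_n|=C\theta^2\delta_n$ in absolute value. By (17), $\sup_{B^*}|R|=o_{\mathrm P}(\theta^2)$. Since $\theta^2T|v-\phi|=y$, there is $\xi=o_{\mathrm P}(1)$ with

$$|\hat\ell(v)-\hat\ell(\phi)-\ell(v)|\le\xi(1+y),\qquad v\in B^*\cap[a,b].\tag{18}$$

*4) Total variation.* On $[a,b]$, let $f=e^\ell$ and $\hat f=e^{\hat\ell-\hat\ell(\phi)}\,\mathrm I(|v-\tilde\phi|\le\eta)$. The indicator equals one when $|v-\phi|\le\eta/2$. By (7), (14) and (18),

$$\frac1\sigma\int|\hat f-f|\le2\int_0^\infty e^{Y-cy}\{e^{\xi(1+y)}-1\}\,\mathrm dy+2\int_{\eta/(2\sigma)}^\infty e^{Y-cy}\,\mathrm dy=o_{\mathrm P}(1).$$

Also $\sigma^{-1}\int f\ge e^{-Y}$ by (7). Hence $\|\hat\Pi-\Pi^*\|_{\mathrm{TV}}\le\int|\hat f-f|\big/\int f=o_{\mathrm P}(1)$. The distance is bounded, so (8) follows. □

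### H. Proof of Corollary 2

Draw $\phi$ uniformly from $B$. The posterior given all nodes is $\Pi'=\Pi^*(\cdot\mid B)$, and $\|\Pi'-\Pi^*\|_{\mathrm{TV}}=\Pi^*(B^c)$.

Choose $m_T\to\infty$ with $m_T\sigma=o(|B|)$. With probability tending to one, $\phi$ is farther than $m_T\sigma$ from both ends of $B$. Lemma 3 and Theorem 2 hold uniformly in $\phi$, so $\mathrm E\|\Pi'-\hat\Pi\|_{\mathrm{TV}}\to0$.

The average risk of any estimator $d$ is $\mathrm E\int L(d,v)\Pi'(\mathrm dv)$. Replacing $\Pi'$ by $\hat\Pi$ changes it by $o(1)$, uniformly in $d$. After the replacement, $\hat\phi$ is optimal to within $1/T$. □

### I. Proof of Theorem 3

We use the recurrence idea of [1]. All windows are empty after a gap in $\bigcup_k\Xi_k$ longer than the largest lag-width. Such gaps occur at arbitrarily remote positive and negative times. Thinning therefore defines a process on $\mathbb R$ that is a shift-commuting function of the Poisson measures, and hence stationary and ergodic. It agrees with our process after the first such gap in $(0,\infty)$.

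The ergodic theorem gives $r_n^\pm\to\bar r_n^\pm$, and the limits are positive by Lemma A.1. By Lemmas 2 and A.2, $S(\phi+u/T)\to\sum_n(\bar r_n^--\bar r_n^+)$ in probability, uniformly for bounded $u$.

Fix $l>0$ and continuous functions $f_1,\dots,f_m\ge0$ supported in $[-l,l]$. Put

$$G(t)=\sum_{n\le m}f_n\big(T(D_n(t)-\phi)\big),\qquad Q=\int_0^T(1-e^{-G})\lambda_i\,\mathrm dt.$$

By (F1), $\mathrm E\exp(-\int_0^TG\,\mathrm dN_i+Q)=1$.

Two terms of $G$ can be non-zero together only when two events of $j$ lie within $2l/T$ of each other. The expected number of such pairs is $O(1)$, so these times have total length $O_{\mathrm P}(1/T)$. By (3) and Lemma 2(iii),

$$Q\xrightarrow{\mathrm P}Q_\infty=\sum_{n\le m}\int(1-e^{-f_n(u)})\{\bar r_n^-\mathrm I(u\le0)+\bar r_n^+\mathrm I(u>0)\}\,\mathrm du.$$

Since $Q\le2l\Lambda\,\Xi_j([0,T])/T$, the variables $e^Q$ are uniformly integrable. Thus $\mathrm E\exp(-\int_0^TG\,\mathrm dN_i)\to e^{-Q_\infty}$, which is the Laplace functional of $(\mathcal N_1,\dots,\mathcal N_m)$.

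Ranks above $m$ contribute a point within $l/T$ of $\phi$ with probability at most $Cl\sum_{n>m}\pi_n$, which vanishes as $m\to\infty$. By (5), $e^{\ell(\phi+\cdot/T)}$ therefore converges in distribution to $e^{\ell_\infty}$ in $L^1[-l,l]$.

The tails are controlled by (7) and, in the limit, by the strictly negative drift of $\ell_\infty$ in both directions. The normalized densities thus converge in distribution in $L^1(\mathbb R)$. The limit density is positive, so the medians converge. Theorem 2 transfers the conclusion from $\Pi^*$ to $\hat\Pi$. □

### J. Proof of Theorem 4

Fix distinct $j,i\in\mathcal O$ and $\phi\in[a,b]$. We cancel the direct edge with hidden inhibitory relays. Define $\zeta$ by $e^{-\phi}(1-e^{-\zeta})=\theta$, so that $\zeta\le\min(\log2,\,2e^b\theta)$.

Let all recorded nodes other than $i$ be independent unit-rate Poisson processes. Add $m=\lceil T\rceil$ hidden nodes $k$, each with CIF

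$$\lambda_k(t)=1+\mathrm I\{N_j([t-\zeta,t))\ge1\}.$$

Give node $i$ the baseline $1-e^{-\phi}$ and the shape-functions

$$\gamma_{j,i}(n)=e^{-\phi}(1-e^{-\zeta n}),\qquad \gamma_{k,i}(n)=-\mathrm I(n\ge1)/m,$$

all with lag-width $\phi$. This network belongs to $\mathcal C(\theta)$.

Put $n(t)=N_j([t-\phi,t))$, and let $W(t)$ be the fraction of relays with an event in $[t-\phi,t)$. Then

$$\log\lambda_i(t)=1-e^{-\phi-\zeta n(t)}-W(t).$$

Let $L(t)$ be the length of $[t-\phi,t)\cap\bigcup_{s\in N_j}(s,s+\zeta]$. Given $N_j$, the relays are independent Poisson processes. For $t\ge\phi$, $W(t)$ thus has conditional mean $1-e^{-\phi-L(t)}$ and conditional variance at most $1/m$. Hence

$$\mathrm E\{\log\lambda_i(t)\}^2\le\mathrm E\{\zeta n(t)-L(t)\}^2+1/m.$$

The difference $\zeta n(t)-L(t)$ arises only from boundary effects and overlaps:

$$|\zeta n(t)-L(t)|\le\zeta\big\{N_j([t-\phi-\zeta,t-\phi))+N_j([t-\zeta,t))+P_t\big\},$$

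where $P_t$ counts the pairs of events of $j$ in $[t-\phi,t)$ at distance at most $\zeta$. The two Poisson counts have second moment $\zeta+\zeta^2$. In $\mathrm EP_t^2$, identical pairs contribute $O(\zeta)$ and distinct pairs contribute $O(\zeta^2)$. Therefore $\mathrm E\{\log\lambda_i(t)\}^2\le C\theta^3+1/m$ for $t\ge\phi$. For $t<\phi$ we use $|\log\lambda_i|\le1$.

Now replace $\lambda_i$ by $1$. The recorded nodes become independent unit-rate Poisson processes, whose law $\mathrm P^0$ does not depend on $(j,i,\phi)$. Marginalization cannot increase divergence. By (F1), the KL divergence of the recorded law from $\mathrm P^0$ is at most

$$\mathrm E\int_0^T(\lambda_i\log\lambda_i-\lambda_i+1)\,\mathrm dt\le C\int_0^T\mathrm E(\log\lambda_i)^2\,\mathrm dt\le C(1+\theta^3T).$$

For (i), apply (F3) to a grid of values of $\phi$ with spacing $3\rho$. For (ii), apply it to the $p(p-1)$ choices of $(j,i)$. □

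### K. Proof of Theorem 5

Compare $\phi=a$ with $\phi=a+\rho$, where $\rho\le b-a$. Given $N_j$, the bin counts are independent Poisson variables with means at least $\delta$. In bin $k$ the two means differ by at most $2\theta\mu_k$, where $\mu_k$ is the length of the part of the bin on which $D_1(t)\in(a,a+\rho]$. The KL divergence is therefore at most $4\theta^2\delta^{-1}\sum_k\mathrm E\mu_k^2$.

We always have $\mu_k\le\delta$ and $\sum_k\mathrm E\mu_k\le\rho T$. If $\rho\le\delta$, then $\mu_k$ is at most $\rho$ times a Poisson variable of mean at most $2\delta$, so $\mathrm E\mu_k^2\le C\rho^2\delta$. Together these bound the divergence by $C(\rho/\sigma)\min(1,\rho/\delta)$.

For $\rho=\min\{b-a,\ c\max(\sigma,\sqrt{\delta\sigma})\}$ with small $c$, this is at most $1/2$. By (F3), at one of the two values of $\phi$ the error is at least $\rho/2$ with probability at least $1/4$. □
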